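# How Many Rollouts Does On-Policy Distillation Need to Complete?

Claude

*Autonomous unpublished manuscript*

**Abstract** | Truncating student rollouts makes on-policy distillation (OPD) cheaper. Biased truncation can save a great deal but relies on the omitted tokens being dispensable, whereas unbiased truncation must keep paying for late tokens. We introduce *audited truncation*, which trains on reweighted prefixes and checks them against complete rollouts at random times. Under moment bounds alone, it meets any prescribed average gradient error, however the student changes during training. Its cost is within a factor $1+\delta$ of the cheapest accurate truncation plan in hindsight, biased or not, apart from rounding and a number of audit rollouts that does not depend on the number of training steps. We prove two matching lower bounds. First, for all positive definite signal and noise Gram matrices, this cost is minimax optimal in high dimension among all adaptive procedures, including the constant. Second, the audits' square-root dependence on dimension is necessary. For a fixed number of blocks with isotropic noise in $d$ dimensions, a whole run on which prefixes suffice needs $\widetilde\Theta(\sqrt d/\varepsilon^2)$ complete rollouts. Unbiased procedures need order $d/\varepsilon^2$ per step.

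## 1. Introduction

In OPD, a student generates rollouts and a teacher scores their tokens [Agarwal et al., 2024]. Generation is the main expense. Z. Zhang et al. [2026] showed that not every rollout has to be completed. Their method, STOPD, draws uniform random cutoffs and applies inverse-probability weights, which preserves the expected gradient sum and saves up to half of the tokens. It also adds variance, so these savings need not survive a comparison at equal gradient error. This leaves a basic question: *how little generation suffices for an accurate OPD update, if nothing may be assumed about the omitted tokens?*

Existing methods take one of two positions. Biased methods drop or downweight late tokens, and can fail when those tokens carry a signal of their own. Unbiased methods avoid this failure, but must re-estimate the contribution of every position at every step, even when it repeats that of earlier positions.

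We show that the accuracy guarantee can be kept without unbiasedness. Audited truncation maintains a candidate plan, which specifies how many rollouts to stop at each cutoff and how to weight their tokens. Random audits test the plan on complete rollouts. Coarse audits are frequent and small, and fine audits are rare and large. Whenever an audit rejects the plan, it removes a half-space of candidates.

We prove that the procedure is accurate on every run and nearly as cheap as the best plan for that run (Theorem 1). We then determine the optimal cost exactly in high dimension, over procedures that may pause, resume and combine rollouts arbitrarily (Theorem 2). With $m$ token blocks, the best unbiased procedure can cost about $m^2$ times this optimum. Finally, we show that the number of complete rollouts used by the audits has the optimal dependence on dimension and accuracy, up to logarithms (Theorem 3). The results are theoretical, and we report no experiments.

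## 2. Related Work

**Unbiased truncation.** Random truncation with reweighting is a standard Monte Carlo device [McLeish, 2011; Rhee and Glynn, 2015]. Besides STOPD, it appears in reinforcement learning in NAT [Sang et al., 2026] and in PS-PPO [Hwang and Kim, 2026], which optimizes the cutoff distribution for a variance surrogate. Schaden and Ullmann [2020] describe the best linear unbiased combination of samples of different fidelities. Its cost is our $C_\infty$.

**Biased truncation.** ESR [Zhou et al., 2026] uses a fixed cutoff, POPD [Y. Zhang et al., 2026] a growing one, and KAT [Xin et al., 2026] a content-dependent one. Yao et al. [2026] measure strong alignment between block gradients and analyze the bias of unweighted random horizons through a Gram matrix. To our recollection, ADWIN [2026] already uses occasional complete rollouts to adapt a prefix window. Gupta and Li [2026] switch between gradient sources of unknown bias by certifying progress with an exact gradient oracle. In our setting the trusted gradients are noisy, and the cost of certification is part of the problem.

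**High-dimensional estimation and online testing.** Combining related means by shrinkage goes back to Efron and Morris [1972]. The closest statistical work is Blanchard et al. [2024], who use tests to combine given independent samples and approach an oracle risk in high dimension. The square-root cost of testing a mean is classical [Baraud, 2002], and Theorem 3 is a reduction to it. Theorem 2 uses a prior in the style of Pinsker [1980]. We also use the ellipsoid method as a mistake-bounded learner [Maass and Turán, 1994], Levin's multiscale allocation of testing effort [Goldreich, 2017], and metric medians [Hsu and Sabato, 2016].

Our contribution is to identify the optimal cost when bias and adaptive sampling are both allowed, and to attain it along an arbitrary training trajectory with an overhead independent of its length.

## 3. Audited Truncation

Section 3.1 defines the problem, Section 3.2 gives the procedure, and Section 3.3 states its guarantees.

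### 3.1. Setting and Plans

Training has $T$ steps. The history before step $t$ determines the law of a complete rollout at that step. We assume no relation between the laws at different steps, so any optimizer is allowed. Write $\mathbb E_t$ for expectation given this history, $G\in\mathbb R^d$ for a rollout's gradient sum, and $g_t=\mathbb E_tG$. As in STOPD, stopping a rollout changes neither the law of its prefix nor the prefix's token gradients.

For an integer $\tau\ge1$, the error of an estimate $\hat g_t$ and the average error of a run are

$$\mathcal E_t=\tau\|\mathbb E_t\hat g_t-g_t\|^2+\mathbb E_t\|\hat g_t-\mathbb E_t\hat g_t\|^2,\qquad \bar{\mathcal E}=\frac1T\sum_{t=1}^T\mathbb E\,\mathcal E_t .$$

The case $\tau=1$ is mean squared error. Larger $\tau$ suits an optimizer that averages noise over $\tau$ steps but cannot average away bias (Corollary 1). The target is $\bar{\mathcal E}\le\varepsilon^2$.

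**Menus.** A menu consists of $J\ge2$ stopping rules. Rule $j$ produces a cost in $[1,W]$, where $W\ge2$, and a matrix $Z_j$ with one or more columns in $\mathbb R^d$. Both are functions of the generated prefix. Rule $J$ completes the rollout and has $G$ among its columns. Let $Z=(Z_1,\dots,Z_J)$ have $p$ columns, and let $u$ be the coordinate vector with $G=Zu$.

The main example is the *block menu*. Here $G=X_1+\dots+X_m$ is split into token blocks, and rule $j$ stops after block $j$ and returns $X_1,\dots,X_j$ (and $G$, if $j=m$). Cost can be measured in tokens or in KV area, the cumulative cached context read during decoding. Content-dependent stopping rules and token-selection masks may also be placed on a menu.

Our only distributional assumption is that, at every step, each column $z$ of $Z$ and an independent copy $z'$ satisfy

$$\mathbb E_t\|z\|^4\le H^4,\qquad \mathbb E_t\langle z,z'\rangle^2\le\Lambda^2, \tag{1}$$

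for known $H\ge\varepsilon$ and $\Lambda\le H^2$. The first bound implies the second with $\Lambda=H^2$. The parameter $\Lambda$ is much smaller when independent rollouts have nearly orthogonal gradients. For $z\sim N(\mu,\sigma^2I_d)$ one can take $\Lambda=\sigma^2\sqrt d+\|\mu\|^2$, while $H^2\ge\sigma^2d$. Put $B=H^2/\varepsilon^2$.

**Plans.** A plan $x=(n,w)$ assigns a count $n_j\ge0$ and a weight vector $w_j$ to each rule. To execute it, draw $\lceil n_j\rceil$ fresh rollouts under rule $j$, average their matrices to obtain $\bar Z_j$, and return $\sum_j\bar Z_jw_j$. For the block menu, this is the gradient of a position-weighted loss. We consider the polytope

$$\mathcal X=\Big\{(n,w):\ n\ge0,\ \sum_jn_j\le WB,\ \|w\|_1\le W,\ \|w_j\|_\infty\le Wn_j/B\Big\}.$$

Increasing $W$ admits larger batches and weights. Let $M_t=\mathbb E_tZ$ and $S_t=M_t^\top M_t$. Let $\Gamma_{t,j}=\mathbb E_t(Z_j-\mathbb E_tZ_j)^\top(Z_j-\mathbb E_tZ_j)$, and let $c_{t,j}$ be the mean cost of rule $j$. The error and cost of a plan are

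$$e_t(x)=\tau(w-u)^\top S_t(w-u)+\sum_j\frac{w_j^\top\Gamma_{t,j}w_j}{n_j},\qquad c_t(x)=\sum_jn_jc_{t,j}, \tag{2}$$

with $0/0=0$. Both are convex in $x$. Rounding the counts up can only reduce the error, and adds at most one rollout per rule.

Call a plan *accurate* if $e_t(x)\le\varepsilon^2$ at every step of the realized run. The Vanilla plan, with $n_J=B$, no other rollouts and $w=u$, is always accurate. Our benchmark is

$$C^*=\min\{\max_tc_t(x):\ x\in\mathcal X\text{ is accurate}\}.$$

For large enough $W$, the block menu contains every fixed block cutoff. It also contains a plan with the expected cost of STOPD and no larger error.

### 3.2. Training Procedure

Fix $\delta,\alpha\in(0,1)$ and put $\gamma=\delta/12$. For a budget $b\ge1$, define

$$\mathcal X_b=\Big\{x\in\mathcal X:\sum_jn_j\le b\Big\},\qquad F_t(x)=\max\{e_t(x)/\varepsilon^2,\ c_t(x)/b\}.$$

An *audit at resolution $r$* estimates the whole function $F_t$ to relative error $O(\gamma)$ and additive error $O(\gamma r)$. It uses a number of complete rollouts proportional to $1/r$ (Lemma A.1).

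The run is divided into $N$ ticks, $N/T$ per step, and most ticks generate nothing. Appendix A sets $N$, the audit rate $\lambda$, the cut limit $K_0$ and an upper bound $\bar F$ on $F_t$. Let $\mathcal R=\{1,2,4,\dots\}\cap[1,\bar F]$.

> **Algorithm 1: Audited truncation.**
> Start with $b=1$ and an ellipsoid equal to the ball of radius $2WB$ about the origin. At each tick:
>
> 1. While the center $x$ of the ellipsoid is outside $\mathcal X_b$, cut through $x$ along a violated constraint. Then record $x$.
> 2. Choose at most one $r\in\mathcal R$, each with probability $\lambda r/N$. If one is chosen, audit at resolution $r$ to obtain a convex function $\hat F$.
> 3. If an audit gives $\hat F(x)>e^\gamma(1+\gamma+\gamma r)$, take a subgradient $\xi$ of $\hat F$ at $x$ and cut, keeping $\{y:\langle\xi,y-x\rangle\le0\}$.
>
> At the end of step $t$, execute the average $\bar x_t$ of that step's recorded plans to obtain $\hat g_t$.
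>
> After $K_0$ cuts at one budget, or a cut with $\xi=0$, abandon that budget: multiply $b$ by $1+\gamma$ and reset the ellipsoid. If a budget $b\ge W^2B$ is abandoned, stop auditing and record the Vanilla plan from then on.

The *prefix-first variant* goes through the budgets twice before falling back to the Vanilla plan. In the first pass, $n_J$ and $w_J$ are fixed at zero.

### 3.3. Gradient Accuracy and Update Error

**Theorem 1 (Accuracy at the cost of the best plan).** *Under (1), Algorithm 1 satisfies the following for every $T$ and every optimizer.*

*(a) Its average error is $\bar{\mathcal E}\le(1+\delta)\varepsilon^2$.*

*(b) With probability at least $1-\alpha$,*
$$\frac1T\sum_tc_t(\bar x_t)\le(1+\delta)\max\{C^*,1\}.$$

*(c) The expected number of rollouts used by all audits together is*
$$\widetilde O\Big(p^4W^4\delta^{-6}\Big(1+\frac{\tau\Lambda}{\varepsilon^2}\Big)\Big).$$
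*The hidden factor is polylogarithmic in $p,W,\tau,H/\varepsilon,1/\delta,1/\alpha$ and does not involve $T$.*

*(d) The prefix-first variant satisfies (a) and (c). Outside an event of probability $\alpha$, if some plan with $n_J=0$ is accurate, it uses rule $J$ only in audits.*

All optimization takes place in at most $2p$ dimensions, and the audits use gradients only through inner products.

The benchmark can also vary over time. If we restart on $s$ consecutive phases, the theorem applies to each phase with that phase's own $C^*$, at $s$ times the audit cost. Taking $s=T$ matches the cheapest accurate plan at each individual step.

**Corollary 1 (Updates).** *Suppose $g_t=g(\theta_t)$ and $\theta_{t+1}=\theta_t-\eta\hat g_t$.*

*(i) If $g=\nabla f$ for a $\beta$-smooth $f$ with $f(\theta_1)-\inf f\le\Delta$, and $\eta=1/(\beta\tau)$, then*
$$\frac1T\sum_t\mathbb E\|g_t\|^2\le\frac{2\beta\tau\Delta}{T}+\frac{(1+\delta)\varepsilon^2}{\tau}.$$

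*(ii) If $\theta\mapsto\theta-\eta g(\theta)$ is $(1-1/\tau)$-Lipschitz and $\theta_t^\circ$ is its orbit from $\theta_1$, then*
$$\frac1T\sum_t\mathbb E\|\theta_t-\theta^\circ_t\|^2\le(1+\delta)\tau\eta^2\varepsilon^2.$$

With $\delta=0$, these are the usual bounds for Vanilla OPD with batch variance $\varepsilon^2$. Part (ii) does not require $g$ to be a gradient, which matters because OPD does not differentiate through the sampled prefixes.

## 4. Limits of Truncation

We now compare with arbitrary procedures. A procedure may start independent rollouts and extend any of them by one block at a time, observing that block's gradient. It may choose its actions and its output using everything it has seen, and it may know all parameters of the classes below. It learns the current law only by generating, and each step must end almost surely under every law.

### 4.1. Optimal Cost

Fix costs $1\le c_1\le\dots\le c_m$ for stopping after each block, and positive definite $m\times m$ matrices $S$ and $\Gamma$. Write $\|v\|_S^2=v^\top Sv$. Define

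$$R_\tau(n)=\min_{w_1,\dots,w_m}\Big\{\tau\Big\|\mathbf 1-\sum_jw_j\Big\|_S^2+\sum_j\frac{\|w_j\|_\Gamma^2}{n_j}\Big\},\qquad C_\tau=\min\Big\{\sum_jn_jc_j:R_\tau(n)\le\varepsilon^2\Big\}, \tag{3}$$

where $w_j\in\mathbb R^m$ is supported on the first $j$ coordinates and vanishes if $n_j=0$. Define $R_\infty$ and $C_\infty$ by imposing $\sum_jw_j=\mathbf 1$.

Let $\mathcal P_d$ be the class of laws of $(X_1,\dots,X_m)=M+D$ in which $M^\top M\preceq S$ and the $d$ rows of $D$ are independent $N(0,\Gamma/d)$ vectors.

**Theorem 2 (No procedure is cheaper).** *Fix $S,\Gamma,c,\tau,\varepsilon$ and $\delta\in(0,1)$. For all sufficiently large $d$, the following holds for every $T$. If a procedure has $\bar{\mathcal E}\le\varepsilon^2$ on every sequence of laws in $\mathcal P_d$, then on some such sequence its average expected cost per step is at least $(1-\delta)C_\tau$. If it is also unbiased at every step of these sequences, the bound is $(1-\delta)C_\infty$.*

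Conversely, take any run with these costs, Gaussian or not, whose signal and noise Gram matrices are bounded by $S$ and $\Gamma$. Once $W$ admits a minimizer of (3), we have $C^*\le C_\tau$. Thus $C_\tau$ is the exact minimax cost in high dimension, up to rounding. Algorithm 1 approaches it without knowing $S$ or $\Gamma$, and its audit cost per step vanishes as $T$ grows.

Each law in $\mathcal P_d$ is the gradient law of a distillation problem. Take a binary vocabulary, student logit $\langle\theta,X_j\rangle$ at position $j$ with prompt-dependent features $X_j$, and teacher logit $-4$. At $\theta=0$, the reverse-KL gradient at position $j$ is $X_j$.

### 4.2. The Number of Complete Rollouts

**Theorem 3 (Audits are necessary).** *Let rollouts have two blocks, where $X_1$ is a known function of $\theta$ and $X_2\sim N(\mu,\sigma^2I_d)$ has the same unknown mean at every step.*

*(a) Let $T\ge\tau$. A procedure with $\bar{\mathcal E}\le\varepsilon^2$ for all $\|\mu\|\le9\varepsilon/\sqrt\tau$ completes at least $\tau\sigma^2\sqrt d/(576\varepsilon^2)$ rollouts in expectation when $\mu=0$.*

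*(b) Let $X_1=\nabla h(\theta)$ be the projection of $\theta$ onto the ball of radius $7\varepsilon$, and let $f_\mu=h+\langle\mu,\cdot\rangle$. Any training algorithm that returns $\hat\theta$ with $\mathbb E\|\nabla f_\mu(\hat\theta)\|^2\le\varepsilon^2$ for all $\|\mu\|\le6\varepsilon$ completes at least $\sigma^2\sqrt d/(288\varepsilon^2)$ rollouts in expectation when $\mu=0$.*

When $\mu=0$, the first block alone gives an exact plan. If the squared norms of the means are $O(\sigma^2\sqrt d)$, then $\Lambda=O(\sigma^2\sqrt d)$. For $\varepsilon^2\le\tau\sigma^2\sqrt d$, Theorems 1(d) and 3(a) therefore show that the whole run needs

$$\widetilde\Theta\big(\tau\sigma^2\sqrt d/\varepsilon^2\big)$$

complete rollouts. In contrast, Theorem 2 applied to the last block alone shows that in high dimension an unbiased procedure needs about $\sigma^2d/\varepsilon^2$ completions per step. This holds even over classes in which that block's mean is negligible throughout.

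### 4.3. Token and Time Savings

Let $\Gamma=I$, and consider two cases in the limit $\zeta\to0$.

- **Shared signal.** All positions carry the same signal, $S=\mathbf 1\mathbf 1^\top+\zeta I$, and cost is KV area, $c_j=j^2$.
- **Early signal.** Only the first block carries signal, $S=\mathrm{diag}(1,\zeta,\dots,\zeta)$, and cost is tokens, $c_j=j$.

The table gives the cost per step at error $\varepsilon^2$, in units of $\varepsilon^{-2}$, with $\mathsf H_m=\sum_{i\le m}1/i$.

| | Vanilla | STOPD | Best unbiased, $C_\infty$ | Optimum, $C_\tau$ |
|---|---|---|---|---|
| Shared signal | $m^3$ | $\ge m^3\mathsf H_m/3$ | $\ge8m^3/9$ | $\le m^2$ |
| Early signal | $m^2$ | $\ge m^2\mathsf H_m/2$ | $m^2$ | $\le1$ |

Appendix C.3 verifies the entries. In these cases no unbiased procedure gains more than a factor $9/8$ over Vanilla OPD at equal error. On long runs with small $\varepsilon$, audited truncation gains factors of about $m$ and $m^2$, or more.

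## 5. Discussion

**Scope.** Accuracy holds on every run, but savings depend on the run. If late tokens carry a strong signal of their own, $C^*$ can be close to the Vanilla cost. The benchmark is evaluated along the algorithm's own trajectory. Its target is the gradient sum before token-count normalization.

**Limitations.** The polynomial in Theorem 1(c) is large and has not been optimized, so the theorem does not predict a speedup for runs of a few hundred steps. The lower bounds concern procedures that learn about rollouts by generating them. They do not cover branching from stored prefixes or exploiting the model's architecture.

## 6. Conclusion

OPD does not need unbiased gradients to be protected against truncation error. A number of audit rollouts independent of the training length provides the same error guarantee and lets training run at the cost of the best biased plan. In high dimension, that cost is minimax optimal among all adaptive truncation procedures.

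## References

- ADWIN: Adaptive windows for horizon-aware on-policy distillation. Preprint, 2026.
- R. Agarwal et al. On-policy distillation of language models: Learning from self-generated mistakes. ICLR, 2024.
- Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.
- G. Blanchard, J.-B. Fermanian, H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.
- B. Efron, C. Morris. Empirical Bayes on vector observations. *Biometrika*, 1972.
- O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- S. Gupta, T. Li. When is a better LLM worth paying for? Stochastic optimization with switching mixed-fidelity oracles. arXiv:2610.21139, 2026.
- D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
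- D. H. Hwang, K.-E. Kim. PS-PPO: Prefix-sampling PPO for critic-free RLHF. arXiv:2606.29758, 2026.
- W. Maass, G. Turán. How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, 1994.
- D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 2011.
- M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 1980.
- C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- H. Sang et al. Not all tokens are needed: Token-efficient reinforcement learning. arXiv:2603.06619, 2026.
- D. Schaden, E. Ullmann. On multilevel best linear unbiased estimators. *SIAM/ASA Journal on Uncertainty Quantification*, 2020.
- H. Xin et al. Escaping the KL agreement trap in on-policy distillation. arXiv:2606.09471, 2026.
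- X. Yao, Z. Dou, Y. Liu. Rethinking supervision scaling in on-policy distillation: From dense supervision to stochastic horizons. arXiv:2611.20687, 2026.
- Y. Zhang et al. Are full rollouts necessary for on-policy distillation? arXiv:2605.31490, 2026.
- Z. Zhang et al. Does on-policy distillation need to complete every rollout? arXiv:2610.21337, 2026.
- Z. Zhou et al. Less is more: Early stopping rollout for on-policy distillation. arXiv:2605.27028, 2026.

## A. Gradient Accuracy and Cost

We first construct a single audit and then analyze the whole run.

### A.1. A single audit

Fix a step and a budget, and suppress $t$. Let column $a$ of $Z$ have mean $\mu_a$ and covariance $\Sigma_a$. Condition (1) gives

$$\|\mu_a\|^2=\mathbb E\langle z_a,z_a'\rangle\le\Lambda,\qquad \|\Sigma_a\|_{\rm op}\le\|\Sigma_a\|_F\le\|\mathbb Ez_az_a^\top\|_F\le\Lambda.$$

Also $\|\Gamma_j\|_{\rm op}\le pH^2$. On $\mathcal X_b$ we have

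$$\|w-u\|_2\le\|w-u\|_1\le2W,\qquad \sum_j\frac{\|w_j\|_2^2}{n_j}\le\frac{W^2}{B},\qquad\sum_jn_j\le b. \tag{4}$$

Hence $0\le F\le\bar F:=4W^2\tau\Lambda/\varepsilon^2+pW^2$ on $\mathcal X_b$.

**Lemma A.1 (Audit).** *Let $A=C_0p^2W^4\gamma^{-4}(1+\tau\Lambda/\varepsilon^2)$, where $C_0$ is a sufficiently large absolute constant. Let $r\ge1$, $\alpha'\in(0,1/2]$ and $k=\lceil8\log(1/\alpha')\rceil$. From $2k\lceil A/r\rceil$ complete rollouts, one can compute a convex function $\hat F$ such that, with probability at least $1-\alpha'$,*

$$e^{-\gamma}F\le\hat F\le e^\gamma(F+\gamma r)\quad\text{on all of }\mathcal X_b. \tag{5}$$

*Proof.* Put $\rho=\gamma r\varepsilon^2/(8\tau W^2)$ and $\rho'=\gamma rH^2/(2W^2)$. Form the block-diagonal matrix

$$\Theta=\mathrm{diag}(S+\rho I,\ \Gamma_1+\rho'I,\dots,\Gamma_J+\rho'I,\ c_1+\gamma r,\dots,c_J+\gamma r).$$

For any positive definite $\Theta'$ of this shape, let $F[\Theta']$ be the function obtained by using its blocks in place of $S,\Gamma_j,c_j$ in the definition of $F$. This function is convex in $x$, and is monotone and positively homogeneous in $\Theta'$. It has a subgradient at every point of $\mathcal X_b$, since a variance term with $n_j=0$ is at its minimum. By (4),

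$$F\le F[\Theta]\le F+\gamma r.$$

It therefore suffices to find $\Theta'$ with $e^{-\gamma}\Theta\preceq\Theta'\preceq e^\gamma\Theta$.

*One estimate.* A complete rollout reveals the matrix and the cost of every rule. Take two independent samples of $s=\lceil A/r\rceil$ rollouts, with sample means $M+D'$ and $M+D''$. Let $\hat S$ be the symmetric part of $(M+D')^\top(M+D'')$. Pair the samples, and let $\hat\Gamma_j$ be the average of $\frac12(Z_j'-Z_j'')^\top(Z_j'-Z_j'')$. Estimate the costs by sample means. Adding the same multiples of the identity as in $\Theta$ gives $\hat\Theta$.

Let $\Pi$ be the orthogonal projection onto the column space of $M$. For every $v$,

$$|v^\top(\hat S-S)v|\le\|Mv\|\,\|v\|\,\|\Pi(D'+D'')\|_F+\|v\|^2\|D'^\top D''\|_F.$$

Both $2\sqrt\rho\,\|Mv\|\|v\|$ and $\rho\|v\|^2$ are at most $v^\top(S+\rho I)v$. Since $\Pi$ has rank at most $p$,

$$\mathbb E\|\Pi D'\|_F^2=\frac1s\sum_a\mathrm{tr}(\Pi\Sigma_a)\le\frac{p^2\Lambda}{s},\qquad \mathbb E\|D'^\top D''\|_F^2=\frac1{s^2}\sum_{a,a'}\mathrm{tr}(\Sigma_a\Sigma_{a'})\le\frac{p^2\Lambda^2}{s^2}.$$

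Each entry of each $\hat\Gamma_j$ is unbiased with variance at most $4H^4/s$. Each cost estimate has variance at most $W^2/s$. Thus $\omega=\|\Theta^{-1/2}(\hat\Theta-\Theta)\Theta^{-1/2}\|_{\rm op}$ satisfies

$$\mathbb E\omega\le p\sqrt{\frac{\Lambda}{s\rho}}+\frac{p\Lambda}{s\rho}+\frac{2pH^2}{\rho'\sqrt s}+\frac{W\sqrt p}{\gamma r\sqrt s}.$$

Our choice of $s$ gives $\Lambda/(s\rho)\le8\gamma^3/(C_0p^2)$ and $r\sqrt s\ge\sqrt{C_0}\,pW^2/\gamma^2$. For large $C_0$, it follows that $\mathbb E\omega\le\gamma/32$. By Markov's inequality, $\omega\le\gamma/8$ with probability at least $3/4$.

*Boosting the confidence.* On positive definite matrices, use the metric $\mathrm{dist}(P,Q)=\min\{a\ge0:e^{-a}Q\preceq P\preceq e^aQ\}$. If $\omega\le\gamma/8$, then $\hat\Theta$ is positive definite and within distance $\gamma/3$ of $\Theta$. By Hoeffding's inequality, more than half of $k$ independent copies have this property, except with probability $e^{-k/8}\le\alpha'$.

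Let $\Theta'$ be a positive definite copy within distance $2\gamma/3$ of more than half of the copies, or the identity if there is none. On the preceding event such a copy exists. Any such copy is within distance $\gamma$ of $\Theta$, because two majorities intersect. Set $\hat F=F[\Theta']$. ∎

### A.2. Proof of Theorem 1

We use the following property of the ellipsoid method [Grötschel et al., 1988]. In $\mathbb R^q$ with $q\ge2$, half of an ellipsoid cut through its center lies in an explicitly computable ellipsoid whose volume is at most $e^{-1/(2(q+1))}$ times the original. A cut in Algorithm 1 replaces the ellipsoid by this one. Here $q\le2p$ is the number of free coordinates of a plan.

Set

$$K_0=1+\big\lceil4p(2p+1)\log(8pWB^2\bar F/\gamma)\big\rceil.$$

Let $K$ be $K_0$ times the number of budgets in two passes, which is $O(\gamma^{-1}\log(W^2B))$. Either variant makes at most $K$ cuts. Set

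$$\lambda=\frac{8(K+\log(2/\alpha))}{\gamma},\qquad\alpha'=\frac{\alpha}{4\lambda\bar F},$$

and let $N$ be a multiple of $T$ with $N\ge2\lambda\bar F$. Since $\sum_{r\in\mathcal R}r\le2\bar F$, the probabilities in line 2 sum to at most one.

**Inaccurate plans do not survive long.** Let $F_i$ be the value of $F_t$ at the plan recorded at tick $i$, under the budget in force when it is recorded. After a fallback to the Vanilla plan, $F_i\le1$. Let $I_i$ indicate a cut in line 3 at tick $i$, and let $\pi_i$ be its conditional probability just before line 2.

Suppose $F_i\ge1+8\gamma$, and take $r\in\mathcal R$ with $F_i/2<r\le F_i$. Since $\gamma\le1/12$,

$$e^{-2\gamma}F_i-\gamma r\ge(1-3\gamma)(1+8\gamma)>1+\gamma.$$

So an audit at this resolution causes a cut whenever (5) holds. Therefore $\pi_i\ge(1-\alpha')\lambda r/N\ge\lambda F_i/(4N)$. Summing over ticks gives

$$\frac1N\sum_iF_i\le1+8\gamma+\frac4\lambda\sum_i\pi_i. \tag{6}$$

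Since $\sum_iI_i\le K$, we have $\mathbb E\sum_i\pi_i\le K$. Moreover, the conditional mean of $e^{-I_i}$ is at most $e^{-\pi_i/2}$, so $\mathbb E\exp(\frac12\sum_i\pi_i-\sum_iI_i)\le1$. Hence $\sum_i\pi_i\le2(K+\log(2/\alpha))$ with probability at least $1-\alpha/2$. By (6),

$$\frac1N\sum_iF_i\le1+9\gamma \tag{7}$$

holds both in expectation and with probability at least $1-\alpha/2$.

**Part (a).** Condition on the history and on the ticks of step $t$. The executed plan then has a bias $v_t$ and a variance $V_t$ with $\tau\|v_t\|^2+V_t\le e_t(\bar x_t)$. By Jensen's inequality,

$$\mathcal E_t=\mathbb E_t[\|v_t\|^2+V_t]+(\tau-1)\|\mathbb E_tv_t\|^2\le\mathbb E_t\,e_t(\bar x_t).$$

By convexity, $e_t(\bar x_t)/\varepsilon^2$ is at most the average of $F_i$ over the ticks of step $t$. The expectation form of (7) proves (a).

**Part (b).** The expected number of audits is at most $2\lambda\bar F$, and each uses fresh rollouts. So with probability at least $1-\alpha/2$, every audit satisfies (5). On this event we argue pathwise.

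Let $x^*$ attain $C^*$, and let $b^*$ be the first budget that is at least $C^*$. Then $b^*\le(1+\gamma)\max\{C^*,1\}$. Since costs are at least one, $x^*\in\mathcal X_{b^*}$. Put

$$\mathcal Y=x^*+(\gamma/\bar F)(\mathcal X_{b^*}-x^*)\subseteq\mathcal X_{b^*}.$$

At budget $b^*$, convexity gives $F_t\le1+\gamma$ on $\mathcal Y$ for every $t$. Whenever line 3 cuts at that budget, (5) therefore gives $\hat F(y)<\hat F(x)$ for all $y\in\mathcal Y$. Thus $\xi\ne0$, and the cut retains $\mathcal Y$. Cuts in line 1 retain $\mathcal Y$ as well.

The set $\mathcal X_{b^*}$ contains the box given by $n_j\in[1/(2p),1/p]$ and all weights in $[0,1/(2pB)]$. Hence $\mathcal Y$ has volume at least $(\gamma/(2pB\bar F))^q$. The initial ball contains $\mathcal X$ and has volume at most $(4WB)^q$. After $K_0$ cuts, the ellipsoid would have smaller volume than $\mathcal Y$, which is impossible.

So $b^*$ is never abandoned, and the plan recorded at tick $i$ costs at most $b^*F_i$. Together with (7) and $(1+\gamma)(1+9\gamma)\le1+\delta$, this proves (b).

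**Part (c).** Since $A\ge\bar F$, the expected number of audit rollouts is at most

$$\sum_{r\in\mathcal R}\lambda r\cdot2k\lceil A/r\rceil\le4\lambda kA(1+\log_2\bar F).$$

Substituting $\lambda=\widetilde O(p^2/\gamma^2)$ gives the claim.

**Part (d).** The proofs of (a) and (c) apply unchanged. An accurate plan with $n_J=0$ costs at most $W^2B$. Apply the volume argument of (b) in the coordinates of the first pass. If every audit satisfies (5), some budget of that pass is never abandoned, so every recorded plan has $n_J=0$. ∎

## B. Optimizer Update Error

*Proof of Corollary 1.* Write $m_t=\mathbb E_t\hat g_t$ and $U_t=\mathbb E_t\|\hat g_t-m_t\|^2$.

For (i), use smoothness, $\beta\eta=1/\tau\le1$, and the identity $-2\langle g_t,m_t\rangle=\|m_t-g_t\|^2-\|g_t\|^2-\|m_t\|^2$. They give

$$\mathbb E_tf(\theta_{t+1})\le f(\theta_t)-\eta\langle g_t,m_t\rangle+\frac{\beta\eta^2}2(\|m_t\|^2+U_t)\le f(\theta_t)-\frac\eta2\|g_t\|^2+\frac{\eta}{2\tau}\mathcal E_t.$$

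For (ii), let $y_t=\theta_t-\theta_t^\circ$, so that $y_1=0$. Convexity of the square gives

$$\mathbb E_t\|y_{t+1}\|^2\le\big((1-\tfrac1\tau)\|y_t\|+\eta\|m_t-g_t\|\big)^2+\eta^2U_t\le(1-\tfrac1\tau)\|y_t\|^2+\eta^2\mathcal E_t.$$

In each case, take expectations, sum over $t$ and apply Theorem 1(a). ∎

## C. Lower Bounds and Savings

### C.1. Proof of Theorem 2

Let $Q_j$ be the inverse of the leading $j\times j$ block of $\Gamma$, padded with zeros. Solving the quadratic minimization in (3) with a Lagrange multiplier gives

$$R_\tau(n)=\mathbf 1^\top\Big((\tau S)^{-1}+\sum_jn_jQ_j\Big)^{-1}\mathbf 1. \tag{8}$$

In particular, $R_\tau$ is convex and $R_1(\tau n)=R_\tau(n)/\tau$. As a function of $\varepsilon^2>0$, the value $C_\tau$ is finite and convex, hence continuous.

**One step with $\tau=1$.** Fix $\kappa\in(0,1)$. Let $\nu$ be the prior under which the rows of $M$ are independent $N(0,\kappa S/d)$ vectors. The event $\mathcal A=\{M^\top M\preceq S\}$ has $\nu(\mathcal A)\to1$ by the law of large numbers. Let $\nu'$ be $\nu$ conditioned on $\mathcal A$.

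Consider any one-step procedure, and let $N_j$ be the number of rollouts that it leaves with exactly $j$ blocks. Suppose that $\mathbf N=(N_j)$ has finite mean $\bar n$ under $\nu'$. Project the output onto the ball of radius $\|\mathbf 1\|_S$. On $\mathcal A$ this ball contains $g=M\mathbf 1$, so the projection does not increase the error there.

The likelihood of a transcript is the product of the Gaussian densities of the observed prefixes, times the probabilities of the procedure's choices. The latter do not depend on $M$. So under $\nu$, however the procedure adapts, the rows of $M$ are a posteriori independent Gaussians with precision

$$d\Big((\kappa S)^{-1}+\sum_jN_jQ_j\Big).$$

The posterior covariance of $g$ therefore has trace at least $\kappa R_1(\mathbf N)$. Nonnegativity and convexity of $R_1$ give

$$\mathbb E_\nu\|\hat g-g\|^2\ge\kappa\,\mathbb E_\nu R_1(\mathbf N)\ge\kappa\,\nu(\mathcal A)R_1(\bar n).$$

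We have $\|\hat g\|\le\|\mathbf 1\|_S$ and $\mathbb E_\nu\|g\|^4\le3\|\mathbf 1\|_S^4$. By Cauchy–Schwarz, the contribution of $\mathcal A^c$ to the left side is $o(1)$ as $d\to\infty$, uniformly over procedures. Thus the mean squared error under $\nu'$ is at least $\kappa R_1(\bar n)-o(1)$.

**General $\tau$.** Run the given one-step procedure $\tau$ times independently on the same law, and average the outputs. The mean squared error becomes $\mathcal E/\tau$, and the mean counts become $\tau\bar n$. The preceding bound yields

$$\mathbb E_{\nu'}\mathcal E\ge\kappa R_\tau(\bar n)-o(1). \tag{9}$$

**The whole run.** Draw $M_1,\dots,M_T$ independently from $\nu'$. If the expected cost is infinite, there is nothing to prove. Otherwise, given the history before step $t$, that step is a one-step procedure and $M_t$ still has law $\nu'$. Apply (9), then Jensen's inequality over histories and steps. The overall mean counts per step, $\bar n$, satisfy

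$$R_\tau(\bar n)\le(\varepsilon^2+o(1))/\kappa.$$

Take $\kappa$ close to one and then $d$ large. By continuity, $\sum_j\bar n_jc_j\ge(1-\delta)C_\tau$. Some sequence of laws has expected cost at least this prior average.

**Unbiased procedures.** Their error does not depend on $\tau$, so the bound just proved applies with any fixed $\tau$. Choose $a_\tau\to0$ with $(\tau S)^{-1}\preceq a_\tau\Gamma^{-1}$. By (8), adding $a_\tau$ to $n_m$ gives counts $n'$ with $R_\infty(n')\le R_\tau(n)$. Hence $C_\tau\ge C_\infty-a_\tau c_m$. Choose $\tau$ so that $C_\tau\ge(1-\delta/2)C_\infty$, and apply the first claim with $\delta/2$. ∎

### C.2. Proof of Theorem 3

We first prove the following claim. *If a procedure returns $\hat\mu$ with $\mathbb E\|\hat\mu-\mu\|^2\le\ell^2$ for all $\|\mu\|\le6\ell$, then its expected number $\bar N$ of completions at $\mu=0$ is at least $\sigma^2\sqrt d/(288\ell^2)$.*

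Assume $\bar N<\infty$, and put $a=6\ell$ and $n=\lfloor8\bar N\rfloor$. We test $\mu=0$ against $\mu$ uniform on $\{\pm a/\sqrt d\}^d$. Reject if the procedure requests more than $n$ completions or returns $\|\hat\mu\|>a/2$. This test uses at most $n$ Gaussian samples. By Markov's inequality, its two error probabilities are at most $1/8+1/9$ and $1/9$.

The two laws of $n$ samples therefore have total variation distance greater than $1/2$, so their $\chi^2$ divergence is at least one. For independent draws $\mu,\mu'$ from the alternative,

$$2\le1+\chi^2=\mathbb E\exp\Big(\frac{n\langle\mu,\mu'\rangle}{\sigma^2}\Big)=\cosh\Big(\frac{na^2}{d\sigma^2}\Big)^d\le\exp\Big(\frac{n^2a^4}{2d\sigma^4}\Big).$$

Thus $n\ge\sigma^2\sqrt d/a^2$, which proves the claim.

For (a), set $\hat\mu=T^{-1}\sum_t(\hat g_t-X_1(\theta_t))$. Its error is an average of conditional biases plus an average of martingale differences. With $m_t,U_t$ as in Appendix B and $T\ge\tau$,

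$$\mathbb E\|\hat\mu-\mu\|^2\le\frac2T\sum_t\mathbb E\|m_t-g_t\|^2+\frac2{T^2}\sum_t\mathbb EU_t\le\frac{2\varepsilon^2}\tau.$$

Apply the claim with $\ell^2=2\varepsilon^2/\tau$.

For (b), set $\hat\mu=-\nabla h(\hat\theta)$. Then $\|\hat\mu-\mu\|=\|\nabla f_\mu(\hat\theta)\|$, and the claim applies with $\ell=\varepsilon$. ∎

### C.3. The savings in Section 4.3

Let $k_i=\sum_{j\ge i}n_j$ be the number of rollouts that reach block $i$, and put $c_0=0$. For $\Gamma=I$ we have $R_\infty(n)=\sum_i1/k_i$, and the cost is $\sum_i(c_i-c_{i-1})k_i$. Cauchy–Schwarz gives

$$\varepsilon^2C_\infty\ge\Big(\sum_i\sqrt{c_i-c_{i-1}}\Big)^2.$$

For $c_j=j$ this equals $m^2$. For $c_j=j^2$, concavity of the square root bounds it below by $(\int_0^m\sqrt{2x}\,dx)^2=8m^3/9$. Vanilla OPD needs $m/\varepsilon^2$ rollouts, each of cost $c_m$.

STOPD retains block $i$ with probability $(m-i+1)/m$. Conditioning on the cutoffs shows that its variance with $B'$ rollouts is at least $m\mathsf H_m/B'$. Its expected cost is $B'\sum_jc_j/m$, which gives its two entries.

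Finally, consider plans that generate only the first block. Weight $m$ in the shared case, and weight $1$ in the early case, give squared bias $O(\zeta)$. The variances are $m^2/n_1$ and $1/n_1$, and the cost is $n_1$. Letting $\zeta\to0$ gives the last column. ∎
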